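# Sharp Coupling Limits for Assume-Guarantee Contracts on Commonly Observed, Directly Actuated States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the contract-based approach to decentralized control of Lin and Bitar, and ask how strong the coupling can be if the certified bounds on states and inputs are to be independent of the horizon. We treat time-invariant systems with disturbances of bounded energy. We assume that all subsystems share the same information-coupling states, that these states are directly actuated, and that the system with the coupling removed is stable and has no zeros on the unit circle. For such systems we determine the exact threshold on the coupling gain for affine policies and for arbitrary measurable policies, in both cases over all contract sets. Above each threshold, the certified bounds grow exponentially with the horizon. The affine threshold is reached by periodic policies and oriented ellipsoids of the form that Lin and Bitar introduced. Their semidefinite program, however, can miss it by an infinite factor. When the coupling state is scalar, the program has the same threshold as small-gain design with a ball. No convex restriction in the same variables that is preserved under passage to time subintervals does better. For a system with five states, that threshold is $2/3$, while oriented ellipsoids succeed at every gain.

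## I. Introduction

We investigate the limits of assume-guarantee contracts for the control of constrained linear systems with nonclassical information. In the method of Lin and Bitar [1], [2], the states through which controllers can influence one another's information are replaced by a fictitious disturbance. This disturbance ranges over a contract set, and the policy must return the replaced states to that set. The distinctive feature of the method is a semidefinite program that chooses the *orientation* of an ellipsoidal contract along with the policy. Four restrictions lead to this program: contracts, affine policies, a structured family of ellipsoids, and a convex substitute for set containment. We measure the effect of each by the largest coupling gain that it tolerates over long horizons.

*Related Literature:* Convex methods that scale and translate a fixed contract are developed in [3]–[6]. Darivianakis et al. show that optimizing over general convex sets is NP-hard [4], and that their approach is lossless on acyclic bipartite networks [5]. We know of no earlier result that gives the exact reach of oriented contracts or of the program in [1].

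Our analysis is closest in spirit to work on time-varying compensation. Periodic controllers can improve gain margins [7], although time variation does not reduce optimal induced norms [7], [8]. Periodic scalings are studied in [9], and spectral radius minimization over time-invariant systems in [10]. We borrow the idea of averaging over time shifts from [8]. Our condition for arbitrary policies coincides with the stabilizability test for two-dimensional systems [11], although a contract-based policy has less information than a two-dimensional controller. Our condition for affine policies is a time-varying analogue of Littlewood's inequality [12]. The constructions use McNaughton's scheduling rule [13] and a dimension-reducing curve of the kind described by Shannon [14].

*Contribution:* We work with time-invariant systems whose coupling states are common to all subsystems and directly actuated. The uncoupled system must be stable and have no zeros on the unit circle (Assumptions 1 and 2). For disturbances in a Euclidean ball and box constraints, we prove the following.

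1. Affine policies have an explicit threshold $\gamma_{\rm aff}$. The ellipsoids of [1] reach it, so no other family of sets can raise it (Theorem 1).
2. Arbitrary policies with arbitrary, possibly nonconvex, contracts have an explicit threshold $\gamma_{\rm all}$ (Theorem 2). The ratio $\gamma_{\rm all}/\gamma_{\rm aff}$ can be arbitrarily large.
3. For a scalar coupling state, the program of [1] has threshold $1/\nu$, where $\nu$ is an optimal $H_\infty$ norm. This threshold is reached without orientation, and no stationary convex restriction (Definition 3) exceeds it (Theorem 3).

The gap between $1/\nu$ and $\gamma_{\rm aff}$ can be infinite (Example 1). The contracts that close it vary periodically in time, and convexity allows such variation to be averaged away.

*Notation:* We write $\|\cdot\|$ for Euclidean, $\ell_2$ and induced norms, $\mathbb B$ for the closed unit ball, and $M^+$ for the pseudoinverse of $M$. A matrix is Schur if its eigenvalues lie in the open unit disc. The space $H^\infty$ consists of bounded analytic functions on that disc with real Taylor coefficients. The letter $K$ denotes a constant, not always the same, that is independent of the horizon and of the signals involved. We set $\inf\emptyset=1/0=\infty$.

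## II. Problem Formulation

### A. Information Structure

Each subsystem $i$ observes the state histories of a prescribed set of subsystems. Following [1], we divide this set into two parts. An observed subsystem $j$ belongs to $\mathcal N(i)$ if $i$ observes every state that enters the dynamics of $j$, and everything observed by the controllers that act on $j$. Subsystem $i$ can then recover the local disturbance $w_j$. The remaining observed subsystems form $\mathcal C(i)$, and their states are called information-coupling states.

**Assumption 1.** The sets $\mathcal C(i)$ all equal one nonempty set $\mathcal C$.

An example is a star with at least two leaves, in which every leaf drives an uncontrolled hub and each subsystem observes itself and the hub.

### B. System Model

Let $y=Cx\in\mathbf R^n$ be the subvector of coupling states of $x\in\mathbf R^{n_x}$. We write the dynamics as
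$$x(t+1)=(A+\gamma HC)x(t)+Bu(t)+w(t),\qquad x(0)=w(-1),$$
where $AC^\top=0$. Thus $\gamma H$ consists of the columns of the system matrix that multiply $y$. We call $\gamma>0$ the *coupling gain*. Over the horizon $T$, the disturbance $w=(w(-1),\dots,w(T-1))$ ranges over $\mathbb B$. Define
$$h(z):=zC(I-zA)^{-1}H,\qquad b(z):=zC(I-zA)^{-1}B .$$

**Assumption 2.** The matrix $A$ is Schur, $CB$ has rank $n$, and $b(z)$ has rank $n$ for $|z|=1$.

Both assumptions are in force throughout the paper.

### C. Assume-Guarantee Contracts

Replacing the coupling states by a fictitious disturbance $v$ gives the surrogate system
$$x(t+1)=Ax(t)+\gamma Hv(t)+Bu(t)+w(t),\qquad y(t)=Cx(t). \tag{1}$$
From now on, $x$, $u$ and $y$ refer to (1). A *policy* makes $u_i(t)$ a measurable function of $v(0),\dots,v(t)$ and of $w_j(-1),\dots,w_j(t-1)$ for $j\in\mathcal N(i)$. No policy has access to the signal $\omega(t):=Cw(t-1)$. Since $AC^\top=0$, it follows that
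$$y=\omega+(\text{terms that do not depend on }\omega). \tag{2}$$

**Definition 1 (Certified Level).** A policy and a nonempty set $\mathcal V\subseteq\mathbf R^{n(T+1)}$ *certify the level* $c$ if
$$y\in\mathcal V,\quad \|x\|_\infty\le c,\quad \|u\|_\infty\le c\qquad\text{for all }(w,v)\in\mathbb B\times\mathcal V .$$

The true system then obeys the same bounds, whatever the shape of $\mathcal V$. Indeed, for fixed $w$, feeding $y$ back as $v$ produces the true trajectory after $T+1$ runs.

We compare four nested classes of designs.

- **ALL:** any policy and any set.
- **AFF:** any affine policy and any set.
- **ELL:** any affine policy and a set $\bar v+Z\mathbb B$, where $Z=\lambda I-Y$, $\lambda\ge1$, and $Y$ is strictly block lower triangular in time.
- **SDP:** the designs in ELL for which, on writing $v=\bar v+Z\xi$ and $y=\bar y+P^ww+P^\xi\xi$, we have $\bar y=\bar v$ and, for some $\beta\in[0,\lambda]$,
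$$\begin{bmatrix}Z+Z^\top-\lambda I&P^w&P^\xi\\ (P^w)^\top&\beta I&0\\ (P^\xi)^\top&0&(\lambda-\beta)I\end{bmatrix}\succeq0. \tag{3}$$

Under Assumption 1, ELL is exactly the structured family of [1, Sec. V-C]. Condition (3) is the matrix inequality of [1, Lemma 7] with $\Sigma=I$.

### D. Coupling Thresholds

For a given class, let $c_T$ be the infimum of the levels certified at horizon $T$. We say that $c_T$ *grows exponentially* if $\liminf_T T^{-1}\log c_T>0$, with infinite values allowed.

**Definition 2 (Threshold).** A class has *threshold* $\gamma^*$ if $\sup_Tc_T<\infty$ for every $\gamma<\gamma^*$, and $c_T$ grows exponentially for every $\gamma>\gamma^*$.

Let $\mathcal S$ be the set of complex $s$ for which $(A+sHC,B)$ is not stabilizable. Note that $0\notin\mathcal S$. The *modes* $\mu_1(s),\mu_2(s),\dots$ of $s$ are the uncontrollable eigenvalues of this pair of modulus at least one, listed with multiplicity. Our results involve three numbers:
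$$\gamma_{\rm all}:=\inf_{s\in\mathcal S}\frac{|s|}{\max_j|\mu_j(s)|},\qquad 
\gamma_{\rm aff}:=\min\Big\{\gamma_{\rm all},\ \inf_{s\in\mathcal S}\frac{|s|}{\prod_j|\mu_j(s)|^{1/n}}\Big\},$$
$$\nu:=\inf_{q\in H^\infty}\|h+bq\|_\infty .$$

## III. Zero Dynamics Decomposition

Since $CB$ has full row rank, the controllers can make $y$ respond to $v$ in any strictly causal way. The difficulty is to keep the remaining states bounded. The two lemmas of this section isolate the states that matter. Their proofs are in the Appendix.

**Lemma 1 (Zero Dynamics).** There are $m\ge0$, a matrix $\Phi\in\mathbf R^{m\times n_x}$ of rank $m$, an invertible Schur matrix $F$, and a matrix $E$ such that $\Phi B=0$ and $F\Phi A=\Phi-EC$. Put $D:=F\Phi H$. When $w=0$, the signal $\eta=\Phi x$ therefore satisfies
$$F\eta(t+1)=\eta(t)+\gamma Dv(t)-Ey(t),\qquad\eta(0)=0. \tag{4}$$
These matrices can be chosen with the following properties.

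(a) The pair $(F,E)$ is controllable.

(b) The modes of $s$ are the eigenvalues of $F^{-1}$ on the space of row vectors
$$\mathcal U(s):=\{a: aF^t(E-sD)=0\text{ for all }t\ge0\}.$$
In particular, all modes have modulus greater than one.

(c) Let $v\mapsto y$ be a strictly causal measurable map on $\ell_2$ for which the solution of (4) satisfies $\|y\|+\|\eta\|\le K\|v\|$. Then some causal measurable map $v\mapsto u$ produces this $y$ in (1) with $w=0$, and $\|x\|+\|u\|\le K\|v\|$. This map inherits linearity, periodicity and time invariance.

Let $\mathcal R\subseteq\mathbf R^m\times\mathbf R^m$ be the span of the pairs $(F^tEa,F^tDa)$ with $t\ge0$ and $a\in\mathbf R^n$. By the Cayley–Hamilton theorem and the invertibility of $F$, any $m$ consecutive values of $t$ suffice to span $\mathcal R$.

**Lemma 2 (Cyclic Decomposition).** There is a real matrix $\Lambda$ with $(e,\Lambda e)\in\mathcal R$ for all $e$, and a direct decomposition of $\mathbf R^m$ into $\Lambda$-cyclic subspaces $\mathcal X_i$, with the following properties.

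(a) The minimal polynomial of $\Lambda$ on $\mathcal X_i$ is a power of a monic real irreducible polynomial $\pi_i$. We write $\alpha_i$ for the modulus of its roots.

(b) The space $\mathcal X_i$ lies in the spectral subspace of $F$ for the eigenvalues of one modulus $\kappa_i$.

(c) For each $s\neq0$, the numbers $1/\kappa_i$ with $\pi_i(1/s)=0$ are the moduli of the modes of $s$, with multiplicity.

Part (c) gives, for every $i$,
$$\gamma<\gamma_{\rm all}\ \Rightarrow\ \gamma\alpha_i<\kappa_i,\qquad\quad 
\gamma<\gamma_{\rm aff}\ \Rightarrow\ (\gamma\alpha_i)^n<\prod_{j:\,\pi_j=\pi_i}\kappa_j. \tag{5}$$

## IV. Lower Bounds via Replay

In this section we derive lower bounds that hold for every contract set. Fix a design that certifies the level $c$, and fix $y^0\in\mathcal V$. A *replay sequence* consists of runs $k=1,2,\dots$ of (1), where run $k$ has input $v=y^{k-1}$, some disturbance in $\mathbb B$, and output $y^k$. By induction, every $y^k$ lies in $\mathcal V$ and every run satisfies $\|x\|_\infty\le c$.

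### A. Arbitrary Policies

**Proposition 1.** If $\mu$ is a mode of $s$, then every certified level satisfies
$$c\ \ge\ \frac1{2n_x(T+1)}\left(\frac{|\mu|}{\max\{1,|s|/\gamma\}}\right)^T .$$
Hence $c_T$ grows exponentially for ALL when $\gamma>\gamma_{\rm all}$.

*Proof:* Choose a row vector $\psi$ with $\psi(A+sHC)=\mu\psi$, $\psi B=0$ and $\|\psi\|_\infty=1$. Choose a coordinate vector $e$ with $|\psi e|=1$. Compare two replay sequences in which all disturbances vanish, except that the first run of one sequence has $w(-1)=e$.

Let $\Delta^k$ be the difference between the states in run $k$, and put $\Delta^0=0$. The state depends strictly causally on $v$, so $\Delta^k(t)=0$ for $t<k-1$. Since $\psi B=0$,
$$\psi\Delta^k(t+1)=\psi A\Delta^k(t)+\gamma\psi HC\Delta^{k-1}(t).$$
The finite sum $\chi(t):=\sum_{k\ge1}(s/\gamma)^{k-1}\Delta^k(t)$ thus satisfies $\chi(0)=e$ and $\psi\chi(t+1)=\mu\psi\chi(t)$. Consequently,
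$$|\mu|^T=|\psi\chi(T)|\le 2cn_x(T+1)\max\{1,|s|/\gamma\}^T.\qquad\blacksquare$$

### B. Affine Policies

For affine policies, the modes belonging to one value of $s$ act together.

**Proposition 2.** If $\gamma>\gamma_{\rm aff}$, then $c_T$ grows exponentially for AFF.

*Proof:* By Proposition 1 we may assume that $\gamma\le\gamma_{\rm all}$. There is then an $s\in\mathcal S$ for which $\zeta:=\gamma/s$ satisfies
$$|\zeta|<1,\qquad |\zeta|^n\prod_j|\mu_j(s)|>1.$$
Let $s$ have $l$ modes. Choose an $l\times n_x$ matrix $\Psi$ of full row rank with $\Psi B=0$ and $\Psi(A+sHC)=U\Psi$, where the eigenvalues of $U$ are these modes. The pair $(U,\Psi H)$ is controllable, since otherwise a mode would be an eigenvalue of $A$.

Let $G$ and $X$ be the linear parts of the maps $v\mapsto y$ and $v\mapsto x(T)$. Then $G^{T+1}=0$. For $w=0$, equation (1) gives
$$\Psi x(t+1)=U\Psi x(t)+s\Psi H\big(\zeta v(t)-y(t)\big).$$
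Solving this recursion yields
$$W(\zeta I-G)=U^{-T}\Psi X,\qquad W:=s\,[\,U^{-1}\Psi H,\ \dots,\ U^{-T}\Psi H,\ 0\,], \tag{6}$$
where $U^{-T}$ is the $T$th power of $U^{-1}$.

Consider a replay sequence whose only disturbance is a signal $\omega\in\mathbb B$ in the first run. By (2), the terminal state of run $k+2$ is $XG^k\omega$ plus a constant. Every row of $XG^k$ therefore has norm at most $c$. Define
$$S:=\Big(\sum_{k=0}^TG^k(G^k)^\top\Big)^{1/2},\qquad \hat G:=S^{-1}GS .$$
Then $S\succeq I$ and $\|XS\|\le c\sqrt{n_x(T+1)}$. Since $GS^2G^\top=S^2-I$, the matrix $\hat G$ is a nilpotent contraction.

Put $\Theta:=(\zeta I-\hat G)(I-\bar\zeta\hat G)^{-1}$. The identity
$$\|(I-\bar\zeta\hat G)a\|^2-\|(\zeta I-\hat G)a\|^2=(1-|\zeta|^2)(\|a\|^2-\|\hat Ga\|^2)$$
shows that $\Theta$ is a contraction. The product of its $l$ smallest singular values is therefore at least $|\det\Theta|=|\zeta|^{n(T+1)}$.

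Write $\operatorname{vol}M:=\det(MM^*)^{1/2}$. By (6), we have $WS\Theta=U^{-T}\Psi XS(I-\bar\zeta\hat G)^{-1}$. Hence
$$|\zeta|^{n(T+1)}\operatorname{vol}W\ \le\ \operatorname{vol}(WS\Theta)\ \le\ |\det U|^{-T}\big(Kc\sqrt{T+1}\big)^l .$$
Controllability keeps $\operatorname{vol}W$ away from zero for large $T$. The claim follows because $|\zeta|^n|\det U|>1$. $\blacksquare$

## V. Contract Design via Periodic Orientation

In this section we construct designs that match both lower bounds. If $m=0$, Lemma 1(c) with $y=0$ and a large ball suffices at every gain. We therefore assume that $m\ge1$.

### A. Reparameterization of the Fictitious Disturbance

Divide time into periods of length $p>m$. Write period $k$ of a signal $\xi$ as $\xi_k=(\xi_k^{\rm h},\xi_k^{\rm t})$, with a *head* of $p-m$ samples and a *tail* of $m$ samples. Put
$$E_{\rm t}:=[F^{p-m}E,\dots,F^{p-1}E],\qquad D_{\rm t}:=[F^{p-m}D,\dots,F^{p-1}D].$$
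Given a Lipschitz map $f$ from heads to $\mathbf R^m$ with $f(0)=0$, define
$$e(\xi_k):=f(\xi_k^{\rm h})+E_{\rm t}\xi_k^{\rm t},\qquad d(\xi_k):=\Lambda f(\xi_k^{\rm h})+D_{\rm t}\xi_k^{\rm t}.$$
The next lemma orients the contract so that the effect of each head on (4) is described by the map $f$, which we are free to choose.

**Lemma 3.** Suppose that $\xi\mapsto\xi'$ is a strictly causal measurable map with $\|\xi'\|\le r'\|\xi\|$ for some $r'<1$. Suppose also that some function $\sigma$ with $\|\sigma(\xi_k)\|\le K\|\xi_k\|$ satisfies
$$\gamma d(\xi_k)-e(\xi'_k)=F^p\sigma(\xi_k)-\sigma(\xi_{k-1})\qquad\text{for all }k\ge0, \tag{7}$$
where $\xi_{-1}:=0$. Then $\sup_Tc_T<\infty$ for ALL. If $f$ and $\xi\mapsto\xi'$ are linear, the same holds for ELL.

*Proof:* The pair
$$\big(f(\xi^{\rm h}),\Lambda f(\xi^{\rm h})\big)-\sum_{j<p-m}\big(F^jE\xi^{\rm h}(j),F^jD\xi^{\rm h}(j)\big)$$
belongs to $\mathcal R$. Using a fixed linear right inverse, write it as $(E_{\rm t}\tilde f(\xi^{\rm h}),D_{\rm t}\tilde f(\xi^{\rm h}))$. Define a map $\mathcal Z$, period by period, by
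$$\mathcal Z(\xi)_k:=\big(\xi_k^{\rm h},\ \xi_k^{\rm t}+\tilde f(\xi_k^{\rm h})\big).$$
Both $\mathcal Z$ and its inverse are causal, Lipschitz on $\ell_2$, and zero at zero. If $v=\mathcal Z(\xi)$, then
$$\sum_{j<p}F^jEv(kp+j)=e(\xi_k),\qquad\sum_{j<p}F^jDv(kp+j)=d(\xi_k).$$

Prescribe the response $y=\mathcal Z(\xi')$ to the input $v=\mathcal Z(\xi)$. Iterating (4) over one period gives
$$F^p\eta(kp+p)=\eta(kp)+\gamma d(\xi_k)-e(\xi_k').$$
By (7) and induction, $\eta(kp)=\sigma(\xi_{k-1})$. Every other value of $\eta$ is reached from one of these in fewer than $p$ steps of (4). Thus $\|\eta\|+\|y\|\le K\|v\|$, and Lemma 1(c) supplies a map $v\mapsto u$. This map is a policy because every subsystem observes $v$.

Since $A$ is Schur, a disturbance in $\mathbb B$ adds a signal of norm at most $K$ to $x$ and to $y$. If $\|\xi\|\le\lambda$, the resulting output satisfies $\|\mathcal Z^{-1}(y)\|\le r'\lambda+K$. This is at most $\lambda$ for a large fixed $\lambda\ge1$. By causality, the truncation of $\mathcal Z(\lambda\mathbb B)$ to $[0,T]$ is a contract, and it certifies a level independent of $T$. In the linear case, the truncation of $\lambda\mathcal Z$ has the form $\lambda I-Y$ with $Y$ strictly block lower triangular. $\blacksquare$

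### B. Affine Policies with Ellipsoidal Contracts

We take $\xi\mapsto\xi'$ to be a damped shift, apart from a few small corrections in each period. Components with different polynomials $\pi_i$ can use the same samples. Components with the same polynomial must divide the samples between them, which accounts for the product in $\gamma_{\rm aff}$.

**Theorem 1.** Under Assumptions 1 and 2, the classes AFF and ELL both have threshold $\gamma_{\rm aff}$. Below it, one can use a linear periodic policy that depends only on $v$ and is the same for every horizon.

*Proof:* In view of Proposition 2, let $\gamma<\gamma_{\rm aff}$.

*Step 1: Scheduling.* By (5), there are $r\in(0,1)$ and numbers $\delta_i>\gamma\alpha_i/r$, depending only on $\pi_i$, such that
$$\delta_i<\kappa_i,\qquad\delta_i^n<\prod_{j:\,\pi_j=\pi_i}\kappa_j.$$
Fix a large integer $J$ and set $J_i:=\lfloor J\log\kappa_i/\log\delta_i\rfloor+1$. Then
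$$J_i\le J,\qquad\sum_{j:\,\pi_j=\pi_i}J_j\le nJ,\qquad\delta_i^{J_i}<\kappa_i^J. \tag{8}$$

Consider an $n\times J$ array of *cells*. For each polynomial $\pi$ separately, read the array row by row and give $J_i$ consecutive cells to each $i$ with $\pi_i=\pi$, using no cell twice. By (8) there are enough cells, and the cells of each $i$ lie in distinct columns. Number them $0,\dots,J_i-1$ from left to right. Indices that share a cell have distinct polynomials.

*Step 2: The map $f$.* Let $L\ge m$ and $p:=JL+m$. All constants and asymptotics in the rest of this proof refer to $L\to\infty$. Split each head into $J$ segments of length $L$. Identify the cell in row $a$ and column $j$ with coordinate $a$ of the samples in segment $j$. Each cell thus has *positions* $0,\dots,L-1$.

Put $M:=\gamma\Lambda/r$, and let $g_i$ be a cyclic vector of $\mathcal X_i$. Associate with each cell the vector
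$$g:=L\sum_i\delta_i^{\,l_iL}g_i .$$
The sum runs over the indices assigned to the cell, and $l_i$ is the number of this cell among the cells of $i$. Let $f$ be the linear map that sends the unit vector at position $j$ of the cell to $M^jg$.

We claim that each $x\in\mathcal X_i$ can be *written* into cell number $l$ of $i$. By this we mean that $x=f(\zeta)$ for a head $\zeta$ supported on the first $m$ positions of that cell, with
$$\|\zeta\|\le K\|x\|\big/\big(L\delta_i^{\,lL}\big). \tag{9}$$
Indeed, the minimal polynomials of $M$ on the subspaces sharing the cell are pairwise coprime and have total degree at most $m$. The Chinese remainder theorem gives a polynomial $\chi$ of degree less than $m$ with $\chi(M)g_i=x$, and $\chi(M)g_{i'}=0$ for the other indices $i'$ of the cell. It can be chosen linearly in $x$ and independently of $L$. Its coefficients, divided by $L\delta_i^{lL}$, form $\zeta$.

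*Step 3: The map $\xi\mapsto\xi'$.* We define this linear map on the unit vectors of period $k$. To *defer* a vector $x\in\mathbf R^m$ means to decompose $F^{-p}x$ along the spaces $\mathcal X_i$, and to write each component into cell number $0$ of its index in period $k+1$.

1. A unit vector at position $j<L-1$ is sent to $r$ times the unit vector at position $j+1$ of the same cell.
2. For the unit vector at position $L-1$, we have $\gamma d=\sum_ix_i$, where $x_i:=rL\delta_i^{l_iL}M^Lg_i$. If $l_i+1<J_i$, write $x_i$ into the next cell of $i$ in period $k$. Otherwise defer $x_i$. The image is the sum of the resulting signals.
3. For a unit vector in the tail, defer its value of $\gamma d$.

Every image is supported at later times, so the map is strictly causal. For each unit vector, let $F^p\sigma$ be the total vector deferred, and extend $\sigma$ linearly. Each rule gives
$$e(\xi'_k)=\gamma d(\xi_k)-F^p\sigma(\xi_k),\qquad e(\xi'_{k+1})=\sigma(\xi_k).$$
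For rule 1, this is the identity $rM^{j+1}g=\gamma\Lambda M^jg$. Equation (7) follows by linearity.

*Step 4: Contraction.* Rule 1 contributes an operator of norm at most $r$. In rule 2, we have $\|x_i\|=o(L\delta_i^{(l_i+1)L})$, because $M$ has spectral radius less than $\delta_i$ on $\mathcal X_i$. By (9), writing $x_i$ into the next cell produces a signal of norm $o(1)$. If $x_i$ is deferred, then (8) gives
$$\|F^{-p}x_i\|\le Kp^m\kappa_i^{-p}L\delta_i^{J_iL}=o(1).$$
In rule 3, the matrix $F^{-p}D_{\rm t}$ does not depend on $L$, so the image has norm $O(1/L)$.

Rules 2 and 3 concern only $n(J+m)$ unit vectors per period, and each image lies in two consecutive periods. Together they contribute an operator of norm $o(1)$. For large $L$ the whole map has norm less than one, and Lemma 3 applies. All the maps used are $p$-periodic. $\blacksquare$

### C. Nonlinear Policies

A nonlinear policy can let one scalar approximate a whole vector. The components then no longer compete for samples.

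**Theorem 2.** Under Assumptions 1 and 2, the class ALL has threshold $\gamma_{\rm all}$.

*Proof:* In view of Proposition 1, let $\gamma<\gamma_{\rm all}$. By (5), there is an $r\in(0,1)$ with $\gamma\alpha_i/r<\kappa_i$ for all $i$. With $M:=\gamma\Lambda/r$ and $p:=L+m$, it follows that $\|F^{-p}M^L\|\to0$ as $L\to\infty$.

Given $\varepsilon\in(0,1)$, take a finite $\varepsilon/2$-net of the unit sphere of $\mathbf R^m$. Let $\Omega:\mathbf R\to\mathbb B$ be a Lipschitz curve of period $\log(1+\varepsilon/2)$ that visits every point of the net. Define $\rho(a):=a\,\Omega(\log|a|)$ and $\rho(0):=0$. Then $\rho$ is Lipschitz and $\|\rho(a)\|\le|a|$.

For $x\ne0$, select the first net point within $\varepsilon/2$ of $x/\|x\|$. Let $a(x)$ be the least $a\ge\|x\|$ at which $\Omega(\log a)$ equals this point, and put $a(0):=0$. This function is measurable, and
$$|a(x)|\le2\|x\|,\qquad\|\rho(a(x))-x\|\le\varepsilon\|x\| .$$

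Let $a_0,\dots,a_{L-1}$ be the first coordinates of the samples in $\xi_k^{\rm h}$. Define
$$f(\xi_k^{\rm h}):=L\sum_{j<L}(\gamma\Lambda)^j\rho(r^{-j}a_j),$$
$$\sigma(\xi_k):=F^{-p}\Big(L(\gamma\Lambda)^L\rho(r^{1-L}a_{L-1})+\gamma D_{\rm t}\xi_k^{\rm t}\Big).$$
Then $\|\sigma(\xi_k)\|\le o(L)\|\xi_k\|$, uniformly in $\varepsilon$.

Let the head of $\xi'_k$ have first coordinates
$$a'_0:=a\big(\sigma(\xi_{k-1})/L\big),\qquad a'_{j+1}:=ra_j\quad(j<L-1),$$
and let its other coordinates vanish. Let the tail of $\xi_k'$ be $E_{\rm t}^+\big(\sigma(\xi_{k-1})-L\rho(a_0')\big)$. This map is strictly causal. Since $E_{\rm t}$ is onto by Lemma 1(a),
$$e(\xi'_k)=\sigma(\xi_{k-1})+L\sum_{j<L-1}(\gamma\Lambda)^{j+1}\rho(r^{-j}a_j),$$
which is equivalent to (7). Finally, $\|\xi'\|\le(r+o(1)+\varepsilon K_L)\|\xi\|$, where neither the $o(1)$ term nor $K_L$ depends on $\varepsilon$. Choose $L$ large, then $\varepsilon$ small, and apply Lemma 3. $\blacksquare$

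## VI. Convex Policy-Contract Optimization

By Theorem 1, the ellipsoids of [1] have the best threshold available to affine policies. In this section we examine the remaining step, in which set containment is replaced by a convex constraint.

### A. Stationary Convex Restrictions

Consider affine policies with contracts $\bar v+Z\mathbb B$, where $Z$ is any block lower triangular matrix. We index the block column of $P^w$ that multiplies $w(\tau-1)$ by $\tau$.

**Definition 3 (Stationary Convex Restriction).** A *stationary convex restriction* is a sequence of convex sets $\mathcal K_T$ of block lower triangular triples $(Z,P^w,P^\xi)$ with two properties.

(i) Every triple satisfies $P^w\mathbb B+P^\xi\mathbb B\subseteq Z\mathbb B$.

(ii) Restricting a triple in $\mathcal K_T$ to the rows and columns of any $k+1$ consecutive times gives a triple in $\mathcal K_k$.

The associated class consists of the designs whose triples lie in $\mathcal K_T$. The sets may depend on the plant and on $\gamma$, and they need not be tractable. Inequality (3) defines such a restriction.

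**Remark 1.** For invertible $Z$, the exact constraint (i) already has property (ii). This is because restriction to an interval commutes with products and inverses of triangular matrices. Property (ii) asks the convex substitute to keep this feature.

### B. Threshold of the Semidefinite Program

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) If $\gamma\nu<1$, then $\sup_Tc_T<\infty$ for SDP, even with $Y=0$.

(b) If $n=1$ and $\gamma\nu>1$, then $c_T$ grows exponentially for SDP, and $c_T\to\infty$ for every stationary convex restriction.

(c) For any $n$, if $\nu>0$, then $c_T$ grows exponentially for SDP at all sufficiently large $\gamma$.

In particular, SDP has threshold $1/\nu$ when $n=1$.

*Proof of (a):* Choose $q\in H^\infty$ and $r\in(0,1)$ with $\|\gamma h+bq\|_\infty\le r$. Let $u$ be the convolution of $q$ with $v$, and take $\bar v=0$ and $Z=\lambda I$. Then $\|P^\xi\|\le r\lambda$ and $\|P^w\|\le K$. A Schur complement shows that (3) holds with $\beta=(1-r)\lambda$ once $\lambda\ge\max\{1,K/(1-r)\}$. The signals $x$ and $u$ are bounded independently of $T$ because $A$ is Schur.

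*Proof of (c):* Divide $Z$, $P^w$ and $P^\xi$ by $\lambda\ge1$. For the rescaled matrices, (3) implies
$$Z+Z^\top-I\succeq P^\xi(P^\xi)^\top. \tag{10}$$
The left side has identity blocks on its diagonal. Hence the block rows of $P^\xi$ have norm at most one, and the entries of $Z$ have modulus at most one. Moreover, $\|aZ\|\ge\|a\|/2$ for every row vector $a$.

Let $X$ be the linear part of $\xi\mapsto x(T)$, rescaled in the same way. Its rows have norm at most $c$. Iterating (4) gives
$$\gamma\,[D,\dots,F^{T-1}D,0]\,Z-[E,\dots,F^{T-1}E,0]\,P^\xi=F^T\Phi X .$$
Therefore
$$\frac\gamma2\|D\|-\sum_{t\ge0}\|F^tE\|\le Kc\|F^T\|.$$
If $D=0$, Lemma 1(c) with $y=0$ would give $\nu=0$. So $D\ne0$, and the left side is positive for large $\gamma$. The claim follows because $F$ is Schur.

*Proof of (b):* Suppose that one of the two claims fails. Along a sequence of horizons, there are then designs with bounded levels in the general case, or with levels $c\le e^{o(T)}$ in the SDP case.

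In the SDP case, rescale as above, so that the entries of $Z$ and $P^\xi$ are bounded. In the general case, the responses of $x$ and $u$ to $\xi$ have entries of modulus at most $c$. Since $\nu>0$ forces $H\ne0$, equation (1) then bounds the entries of $Z$ in the rows $t<T$.

In both cases, the response to $\xi(\tau)$ starts from rest at time $\tau$. Equation (4) gives
$$\Big\|\sum_{j<T-\tau}F^j\big(\gamma DZ_{\tau+j,\tau}-EP^\xi_{\tau+j,\tau}\big)\Big\|\le Kc\|F^{T-\tau}\|. \tag{11}$$
The right side tends to zero uniformly over $\tau\le T/2$.

Pass to a subsequence along which, for every $j$, the means of $Z_{\tau+j,\tau}$ and $P^\xi_{\tau+j,\tau}$ over $0\le\tau\le T/2$ converge. The limits are bounded in $j$. They are therefore the Taylor coefficients of functions $\hat Z$ and $\hat P$ that are analytic on the unit disc, with $\hat P(0)=0$. Averaging (11) and using dominated convergence gives
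$$\gamma\hat Z(F)D=\hat P(F)E. \tag{12}$$

Next fix $k$, and average the restrictions of the triple to the intervals $[\tau,\tau+k]$ over $0\le\tau\le T/2$. The averages of $Z$ and $P^\xi$ converge to the triangular Toeplitz matrices of $\hat Z$ and $\hat P$.

In the general case, the averaged triple lies in $\mathcal K_k$, and by (2) its matrix $P^w$ contains the columns of an identity matrix. Property (i) then gives $ZZ^\top\succeq I+P^\xi(P^\xi)^\top$ for the averages. In the SDP case, the averages satisfy (10), which is a convex condition. Both inequalities pass to the Toeplitz limits. Evaluate them on the row vector $(1,z,\dots,z^k)$, multiply by $1-|z|^2$, and let $k\to\infty$. For $|z|<1$ we obtain, respectively,
$$|\hat Z(z)|^2\ge1+|\hat P(z)|^2\qquad\text{and}\qquad2\operatorname{Re}\hat Z(z)-1\ge|\hat P(z)|^2 .$$

In either case, $\hat Z$ has no zeros in the disc and $g:=\hat P/\hat Z$ satisfies $|g|\le1$ and $g(0)=0$. By (12), $g(F)E=\gamma D$. If $y$ is the convolution of $g$ with $v$, the transfer function from $v$ to $\eta$ in (4) is
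$$z(F-zI)^{-1}\big(g(F)-g(z)I\big)E .$$
Its singularities are removable, and it is bounded on the disc. Lemma 1(c) therefore gives $q\in H^\infty$ with $g=\gamma h+bq$. Thus $\gamma\nu\le1$, a contradiction. $\blacksquare$

### C. Size of the Gap

**Corollary 1.** Let Assumptions 1 and 2 hold.

(a) Let $n=1$, and let $z_j$ be the zeros of $b$ in $0<|z|<1$. Then $\gamma_{\rm all}=\inf_j|z_j/h(z_j)|$. If the zeros are simple and the values $h(z_j)$ are distinct, then $\gamma_{\rm aff}=\gamma_{\rm all}$. This number exceeds $1/\nu$ unless the ratios $h(z_j)/z_j$ all coincide.

(b) Let $n\ge2$. Suppose that $b$ loses rank somewhere in $0<|z|<1$, and nowhere in that region by more than one. Then, for almost every $H$, we have $\gamma_{\rm aff}=\infty$, while $c_T$ grows exponentially for SDP at all large $\gamma$.

*Proof:* Let $\mu=1/z$ with $0<|z|<1$. A left eigenvector $\psi$ of $A+sHC$ for $\mu$ equals $aC(\mu I-A)^{-1}$, where $a=s\psi H$. Thus $\mu$ is a mode of $s$ exactly when some row vector $a\ne0$ satisfies
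$$ab(z)=0,\qquad s\,ah(z)=a. \tag{13}$$

For $n=1$, this gives the formula for $\gamma_{\rm all}$. The eigenvector is then unique up to scale, so a repeated mode requires a generalized eigenvector that annihilates $B$. Such a vector is a combination of $C(\mu I-A)^{-1}$ and $C(\mu I-A)^{-2}$ with a nonzero second coefficient, which forces $b'(z)=0$. Under the hypotheses of (a), each $s\in\mathcal S$ therefore has one mode, and $\gamma_{\rm aff}=\gamma_{\rm all}$.

Every function $(h+bq)/z$ takes the value $h(z_j)/z_j$ at $z_j$. By Montel's theorem, so does some analytic function bounded by $\nu$. The maximum principle gives the strict inequality.

In (b), the first equation of (13) has finitely many solutions $(z,a)$ up to scale. For each of them, $ah(z)=\psi H$ with $\psi\ne0$ independent of $H$. Since $n\ge2$, the real matrices $H$ for which $\psi H$ is a multiple of $a$ form a proper subspace. Outside these subspaces, $\mathcal S=\emptyset$. Also $a(h+bq)(z)=\psi H\ne0$ for every $q$, so $\nu>0$ and Theorem 3(c) applies. $\blacksquare$

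**Example 1 (An Infinite Gap).** Consider a scalar hub $x_0$ and two leaves with states $(a_i,a_i')$, where each subsystem observes itself and the hub. With disturbances omitted, let
$$\begin{aligned}x_0(t+1)&=\gamma x_0(t)+\textstyle\sum_{i=1}^2\big(a_i(t)+u_i(t)\big),\\ a_i(t+1)&=-\gamma x_0(t)+a_i'(t)-4u_i(t),\\ a_i'(t+1)&=4u_i(t).\end{aligned}$$
Both assumptions hold, with $h=z(1-2z)$ and $b=z(1-2z)^2\,[1\ \ 1]$. Since $h(1/2)=0$, the set $\mathcal S$ is empty and $\gamma_{\rm aff}=\infty$. Dividing $h+bq$ by the inner function $z(1-2z)/(2-z)$ gives exactly the functions in $H^\infty$ that equal $3/2$ at $z=1/2$. Hence $\nu=3/2$, and SDP has threshold $2/3$.

Here a contract of period three suffices at every gain. Choose $\theta$ with $\theta+4>\sqrt{20}\,\gamma$, and in each period let
$$v=\big(\xi(0),\ \ \xi(1)+\theta\xi(0),\ \ \xi(2)-(2\theta+4)\xi(0)\big).$$
Let $\xi'$ vanish except for the first sample of the following period, which is $\gamma(4\xi(1)+2\xi(2))/(\theta+4)$. This map has norm less than one. Obtain $y$ from $\xi'$ as $v$ is obtained from $\xi$.

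For $\xi$ supported in the first period, the generating polynomials satisfy $\hat y(1/2)=0$ and $\hat y'(1/2)=-\gamma\hat v(1/2)$. Thus $\hat y-\gamma h\hat v$ is divisible by $z(1-2z)^2$. Taking the quotient for $u_1$, with $u_2=0$, gives a causal periodic policy with finite memory. The last paragraph of the proof of Lemma 3 then applies.

**Example 2 (Affine and Nonlinear Policies).** For $k\ge2$, a star whose leaves are shift registers of length $k$ realizes $h=z^k$ and $b=z(1-(2z)^k)\,[1\ \ 1]$. By (13), $\mathcal S=\{2^k\}$, with $k$ distinct modes of modulus $2$. Hence $\gamma_{\rm all}=2^{k-1}$ and $\gamma_{\rm aff}\le1$. Since $\nu\le1$, Theorems 1 and 3(a) give $\gamma_{\rm aff}=1$.

## VII. Conclusion

Under Assumptions 1 and 2, we have determined the coupling that assume-guarantee contracts tolerate uniformly in the horizon. For affine policies, the ellipsoids of Lin and Bitar have the optimal threshold. For a scalar coupling state, every stationary convex restriction loses the entire increase in threshold that their orientation provides.

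These results concern feasibility over long horizons, and the periods and certified levels in our constructions may be large. We have not determined the behavior at the thresholds, the exact threshold of the semidefinite program for $n\ge2$, or the thresholds when subsystems have different coupling states.

## Appendix A: Proof of Lemma 1

Put $R:=B(CB)^+$, so that $CR=I$ and $\Pi:=I-RC$ projects onto $\ker C$. Consider the pair $(\Pi A,\Pi B)$ on $\ker C$. Let $\mathcal T$ be its stabilizable subspace, that is, the sum of its reachable and stable subspaces. Let $\Phi$ be $\Pi$ followed by the quotient map onto $\ker C/\mathcal T\cong\mathbf R^m$. Let $A_0$ be the map induced by $\Pi A$ on this quotient. Its eigenvalues have modulus at least one, and
$$\Phi B=0,\qquad\Phi A=A_0\Phi+\Phi ARC .$$

Suppose that $aA_0=\mu a$ with $a\ne0$. Since $A$ is Schur,
$$0\ne a\Phi=-a\Phi AR\,C(\mu I-A)^{-1}.$$
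Thus $a\Phi AR\ne0$ and $a\Phi AR\,b(1/\mu)=0$. Assumption 2 gives $|\mu|>1$. The matrices $F:=A_0^{-1}$ and $E:=-F\Phi AR$ now satisfy the stated identities. Since $aE\ne0$ for every such $a$, the Hautus test gives (a).

For (b), put $A_s:=A+sHC$ and note that
$$\Phi A_s=F^{-1}\big(\Phi-(E-sD)C\big). \tag{14}$$
Let $\mathcal W$ be the largest $A_s$-invariant space of row vectors that annihilates $B$ and carries no eigenvalue in the open unit disc. The modes of $s$ are the eigenvalues of $A_s$ on $\mathcal W$. The space $\mathcal U(s)$ is invariant under $F$, and hence under $F^{-1}$. By (14), $a\Phi A_s=aF^{-1}\Phi$ for $a\in\mathcal U(s)$. Thus $\mathcal U(s)\Phi\subseteq\mathcal W$.

Conversely, each $\psi\in\mathcal W$ satisfies $\psi R=0$. So $\psi=\psi\Pi$, and $\psi A_s=\psi\Pi A$ on $\ker C$. The restriction of $\mathcal W$ to $\ker C$ is therefore invariant under $\Pi A$, annihilates $\Pi B$, and carries no stable eigenvalue. It vanishes on $\mathcal T$, so $\psi=a\Phi$ for some $a$. Since $\psi A_sR=0$, equation (14) gives $aF^{-1}(E-sD)=0$ and $\psi A_s=aF^{-1}\Phi$. The space of these vectors $a$ is thus invariant under $F^{-1}$ and $F$, and it lies in $\mathcal U(s)$. Hence $\mathcal W=\mathcal U(s)\Phi$, which proves (b).

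For (c), choose $K_0$ such that $\Pi A+\Pi BK_0$ is Schur on $\mathcal T$. Simulate (1) with $w=0$ and
$$u(t)=(CB)^+\big(y(t+1)-CAx(t)-\gamma CHv(t)\big)+\big(I-(CB)^+CB\big)K_0\Pi x(t).$$
This input is causal in $v$, and it gives $Cx=y$. Furthermore,
$$\Pi x(t+1)=(\Pi A+\Pi BK_0)\Pi x(t)+\Pi\big(ARy(t)+\gamma Hv(t)\big).$$
The component of $\Pi x$ in a fixed complement of $\mathcal T$ is a linear function of $\eta$. The component in $\mathcal T$ obeys a stable recursion driven by $\eta$, $y$ and $v$. Hence $x=Ry+\Pi x$ and $u$ have norm at most $K\|v\|$. The construction is linear and time-invariant in $(v,y)$, so it preserves the listed properties. $\blacksquare$

## Appendix B: Proof of Lemma 2

Decompose $\mathbf R^m$ into the spectral subspaces $\mathcal Y_\kappa$ of $F$, according to the modulus $\kappa$ of the eigenvalues. The corresponding projections are real polynomials in $F$. Since $\mathcal R$ is invariant under $(e,d)\mapsto(Fe,Fd)$, it is the direct sum of its intersections with the spaces $\mathcal Y_\kappa\times\mathcal Y_\kappa$. By Lemma 1(a), its first projection is onto. Hence
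$$\mathcal R=\{(e,\Lambda e+\Gamma e')\},$$
where $e$ and $e'$ are free, and $\Lambda$ and $\Gamma$ are block diagonal with respect to this decomposition.

State feedback for the pair $(\Lambda,\Gamma)$ leaves this set unchanged. By pole placement in each block, we may assume that $\Lambda$ is nilpotent on the reachable subspace. Then $\Lambda^m\Gamma=0$. Let the spaces $\mathcal X_i$ be the summands of a primary cyclic decomposition of $\Lambda$ on each $\mathcal Y_\kappa$. This gives (a) and (b).

For $s\ne0$, a row vector $a$ lies in $\mathcal U(s)$ exactly when $ae=s\,ad$ for all $(e,d)\in\mathcal R$. Equivalently, $a\Lambda=a/s$ and $a\Gamma=0$. The second equation follows from the first because $\Lambda^m\Gamma=0$. Thus $\mathcal U(s)$ is the left eigenspace of $\Lambda$ for $1/s$.

By Lemma 1(b), the number of modes of modulus $1/\kappa$ is therefore the geometric multiplicity of $1/s$ for $\Lambda$ on $\mathcal Y_\kappa$. This is the number of summands $\mathcal X_i\subseteq\mathcal Y_\kappa$ with $\pi_i(1/s)=0$, which proves (c). $\blacksquare$
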